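# Refine and Discard: A Short Proof that Sum-Product Expressions Are Closed Under Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short proof of the main theorem behind the probabilistic language SPPL of Saad, Rinard, and Mansinghka: conditioning a sum-product expression on an event of positive probability yields another sum-product expression, which an algorithm can construct. The original proof rewrites the event as a disjoint union of hyperrectangles and propagates Bayes' rule through the expression. Our proof rewrites the prior instead, as a finite mixture in which every component makes the event almost surely true or almost surely false. The posterior is obtained by discarding the components of the second kind. The argument is one structural induction, with no normal form, negation, or disjoint decomposition of events. It covers the whole calculus, including mixed-type distributions and many-to-one transforms.

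## 1 Introduction

Exact Bayesian inference is easiest to reuse when the posterior has the same representation as the prior. Sum-product networks [7] have this property when one observes the values of some variables [5]. Probabilistic programs call for richer observations, such as a disjunction of inequalities on transformed variables.

Saad, Rinard, and Mansinghka [9] introduced *sum-product expressions* to support such observations and proved that they are closed under conditioning [9, Thm. 4.1]. The difficult case in their proof is a product conditioned on a disjunction whose clauses overlap. They handle it with a recursive procedure that makes the clauses disjoint, whose correctness and termination need their own arguments.

**Our Work.** We show that this case can be avoided. Conditioning a mixture is immediate if each component gives the event probability zero or one, and every sum-product expression can be put in that form.

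**Proof Overview.** The construction has three steps:

1. **Cut** each leaf distribution at the finitely many points where a literal of the event can change its truth value.
2. **Expand** the expression into a single mixture, using the distributive law.
3. **Discard** the components in which the event is false.

The first two steps preserve the distribution and depend only on the list of literals. The connectives of the event enter in the last step, where they are evaluated on truth values.

**Trade-offs.** The expansion can be exponentially large. The closure theorem makes no claim about size, and an optional merging step makes the output linear in the size of the cut expression for each fixed event. As in the original theorem, the event must have positive probability.

**Key Contributions.** This paper provides:

- **A self-contained proof of closure under conditioning** (Sec. 4), at the full strength of [9, Thm. 4.1] and using none of the lemmas of [9].
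- **Size bounds for the same construction** (Sec. 5), including a linear bound for conjunctions.
- **A comparison with earlier arguments** (Sec. 6) that identifies the proof obligations removed.

## 2 Overview

We illustrate the construction on two examples.

### 2.1 Indian GPA Problem

In the model of [9, Sec. 2.1], a student is from India or the USA with equal probability. The GPA has distribution $.1\,\delta_{10}+.9\,U(0,10)$ in the first case and $.15\,\delta_4+.85\,U(0,4)$ in the second. We condition on

$$e := \big((\text{USA}) \sqcap (\text{GPA}>3)\big) \sqcup (8<\text{GPA}<10),$$

where $\sqcap$ is conjunction and $\sqcup$ is disjunction. Cutting the uniform distributions at $3$, $8$, and $10$ turns the prior into seven components, each of which fixes the truth value of $e$.

| Nationality | GPA | Weight | $e$ |
|---|---|---|---|
| India | $\delta_{10}$ | .05 | false |
| India | $U(0,3)$ | .135 | false |
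| India | $U(3,8)$ | .225 | false |
| India | $U(8,10)$ | .09 | **true** |
| USA | $\delta_4$ | .075 | **true** |
| USA | $U(0,3)$ | .31875 | false |
| USA | $U(3,4)$ | .10625 | **true** |

The posterior is the mixture of the three true rows. It gives India probability $.09/.27125\approx .33$, in agreement with [9, Fig. 2g].

### 2.2 Overlapping Clauses and a Many-to-One Transform

Let $X\sim U(-2,2)$ and $Y\sim U(0,1)$ be independent, let $Z=X^2$, and let $e:=(Z>1)\sqcup(Y>1/2)$. Cutting $X$ at $\pm1$ and $Y$ at $1/2$ writes the prior as

$$\Big(\tfrac14U(-2,-1)+\tfrac12U(-1,1)+\tfrac14U(1,2)\Big)\otimes\Big(\tfrac12U(0,\tfrac12)+\tfrac12U(\tfrac12,1)\Big).$$

Of the six terms in the expansion, only $U(-1,1)\otimes U(0,\tfrac12)$ violates $e$. The other five form the posterior. A term that satisfies both clauses occurs once in the expansion, so the overlap needs no correction.

## 3 The Core Calculus of Sum-Product Expressions

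This section recalls the definitions of [9, Sec. 3]. As in that paper, algorithms may compute exactly with real numbers, evaluate distribution functions and elementary functions, and find the real roots of polynomials.

**Outcomes.** An *outcome* is a real number or a string. An *outcome set* is a finite union of real intervals, single points included, and of finite or cofinite sets of strings. Its *endpoints* are the finite endpoints of those intervals. Outcome sets form a Boolean algebra.

**Transforms and Events.** A *transform* of a variable $x$ has one of three forms:

- the identity $\mathtt{Id}(x)$;
- $g(t)$, where $t$ is a transform of $x$ and $g$ is a reciprocal, absolute value, root, exponential, logarithm, or polynomial;
- $\mathtt{Piecewise}((t_1\,e_1)\dots(t_m\,e_m))$, which applies the first transform $t_i$ whose guard $e_i$ holds, where all $t_i$ and $e_i$ mention only $x$.

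Transforms may be partial, and only the identity is defined on strings. A *literal* $(t\ \mathtt{in}\ v)$ holds when $t$ is defined and its value lies in the outcome set $v$. Thus each literal mentions exactly one variable. An *event* is built from finitely many literals using $\sqcap$ and $\sqcup$.

**Primitive Distributions.** There are three kinds, where $F$ is a cumulative distribution function:

- $\mathtt{DistR}(F\,r_1\,r_2)$ is the continuous distribution given by $F$, conditioned on $[r_1,r_2]$.
- $\mathtt{DistI}(F\,r_1\,r_2)$ gives each integer $n\in[r_1,r_2]$ mass proportional to $F(n)-F(n-1)$.
- $\mathtt{DistS}((s_1\,w_1)\dots(s_m\,w_m))$ gives the string $s_i$ mass $w_i$.

The bounds $r_1,r_2$ may be infinite and must enclose positive mass.

**Sum-Product Expressions.** Each $S\in\mathsf{SPE}$ has a finite set of variables, its *scope*, and denotes a joint distribution $\mu_S$ of those variables.

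- $\mathtt{Leaf}(x\,d\,\sigma)$ draws $x$ from the primitive distribution $d$. The environment $\sigma$ maps $x$ to $\mathtt{Id}(x)$ and defines each further variable as a transform of an earlier one. The scope is $\mathrm{dom}(\sigma)$. A variable whose transform is undefined takes a dummy value that satisfies no literal.
- $(S_1\,w_1)\oplus\dots\oplus(S_m\,w_m)$ requires equal scopes and weights $w_i\in[0,1]$ with total $W>0$. It has the common scope and denotes $\sum_i (w_i/W)\,\mu_{S_i}$. We identify a sum of one child with that child.
- $S_1\otimes\dots\otimes S_m$ requires pairwise disjoint scopes. It has their union as its scope and denotes the product of the measures $\mu_{S_i}$.

These requirements are conditions (C1)–(C5) of [9]. An event *on* $S$ mentions only variables in the scope of $S$. Its probability $\mu_S(e)$ is written $\mathbb P[\![S]\!]\,e$ in [9] (see Appx. A.2).

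We use a single property of transforms. At a leaf $\mathtt{Leaf}(x\,d\,\sigma)$, every literal $\ell$ on the leaf has a computable outcome set $v_\ell$, independent of $d$, such that

$$\ell \text{ holds} \iff x\in v_\ell. \tag{1}$$

In [9] these sets are part of the definition of $\mathbb P$. For completeness, Appx. A.1 constructs them.

## 4 Conditioning by Discarding Mixture Components

We now state and prove the closure theorem of [9].

**Theorem 4.1 (Closure under conditioning).** *There is an algorithm that takes $S\in\mathsf{SPE}$ and an event $e$ on $S$ with $\mu_S(e)>0$, and outputs $S'\in\mathsf{SPE}$ with the same scope such that, for every event $e'$ on $S$,*

$$\mu_{S'}(e')=\frac{\mu_S(e\sqcap e')}{\mu_S(e)}. \tag{2}$$

Let $L$ be the finite set of literals from which $e$ is built.

**Definition 4.2.** An expression $T$ is *pure* if $\mu_T(\ell)\in\{0,1\}$ for every $\ell\in L$ whose variable is in the scope of $T$.

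**Proposition 4.3 (Refinement).** *Given any $S\in\mathsf{SPE}$, one can compute finitely many pure expressions $T_j$, each with the scope of $S$, and weights $p_j>0$ such that*

$$\mu_S=\sum_j p_j\,\mu_{T_j}. \tag{3}$$

*Proof.* We use structural induction on $S$.

**Refining Leaf.** Let $S=\mathtt{Leaf}(x\,d\,\sigma)$. Let $K$ be the finite set of endpoints of the sets $v_\ell$ in Eq. (1), as $\ell$ ranges over the literals of $L$ on $S$. Partition the outcomes into *cells*: the points of $K$, the open intervals into which $K$ cuts the real line, and the individual strings. Each cell is contained in or disjoint from each $v_\ell$.

Only finitely many cells $c$ have $d(c)>0$. For each of them, the conditional distribution $d_c:=d(\,\cdot\mid c)$ is again primitive:

| $d$ | $d_c$ | where |
|---|---|---|
| $\mathtt{DistR}(F\,r_1\,r_2)$ | $\mathtt{DistR}(F\ a\ b)$ | $a,b$ are the infimum and supremum of $c\cap[r_1,r_2]$ |
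| $\mathtt{DistI}(F\,r_1\,r_2)$ | $\mathtt{DistI}(F\ (a-\frac12)\ b)$ | $a,b$ are the infimum and supremum of $c\cap[r_1,r_2]\cap\mathbb Z$ |
| $\mathtt{DistS}(\dots)$ | $\mathtt{DistS}((s\ 1))$ | $c=\{s\}$ |

The first row holds because single points have no mass. The second holds because $[a-\frac12,b]$ and $c\cap[r_1,r_2]$ contain the same integers.

By total probability, $d=\sum_c d(c)\,d_c$, summed over these cells. Evaluating $\sigma$ on both sides gives

$$\mu_S=\sum_c d(c)\,\mu_{\mathtt{Leaf}(x\,d_c\,\sigma)}.$$

Under $d_c$ we have $x\in c$ almost surely, so each new leaf is pure by Eq. (1).

In the two remaining cases, let $\mu_{S_i}=\sum_j p_{ij}\,\mu_{T_{ij}}$ be the refinements of the children $S_1,\dots,S_m$.

**Refining Sum.** Substitution gives

$$\mu_S=\sum_{i:\,w_i>0}\ \sum_j \frac{w_i\,p_{ij}}{W}\,\mu_{T_{ij}},$$

and each $T_{ij}$ is pure and has the scope of $S$.

**Refining Product.** Products of measures distribute over finite sums, so

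$$\mu_S=\sum_{j_1,\dots,j_m} p_{1j_1}\cdots p_{mj_m}\ \mu_{T_{1j_1}\otimes\dots\otimes T_{mj_m}}.$$

The factors keep their scopes, so each new product is well formed and has the scope of $S$. A literal mentions one variable, so its probability under a product equals its probability under the factor containing that variable. Hence each new product is pure. ∎

*Proof of Theorem 4.1.* Compute the refinement (3). Under $T_j$, each of the finitely many literals in $L$ has an almost surely constant truth value, and therefore so does $e$. Evaluate $e$ on these truth values, and let $J$ be the set of $j$ for which it is true. Then $\mu_{T_j}(e\sqcap e')$ equals $\mu_{T_j}(e')$ for $j\in J$ and equals $0$ otherwise. Eq. (3) gives

$$\mu_S(e\sqcap e')=\sum_{j\in J}p_j\,\mu_{T_j}(e'),\qquad \mu_S(e)=\sum_{j\in J}p_j. \tag{4}$$

Output

$$S':=\bigoplus_{j\in J}\,(T_j\ p_j).$$

The children have the scope of $S$, and their positive weights total $\mu_S(e)\in(0,1]$, so $S'\in\mathsf{SPE}$. By the semantics of $\oplus$, the probability $\mu_{S'}(e')$ is the ratio of the two sums in Eq. (4), which is Eq. (2). ∎

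**Remark 4.4.** The refinement depends on $e$ only through $L$. One refinement therefore serves every Boolean function of those literals, including negations and counting constraints. Only the set $J$ changes.

## 5 Building Compact Posterior Expressions

The proof of closure is complete. We next show that its construction can also be carried out without the full expansion.

The *pattern* of a pure expression is the set of literals in $L$ to which it gives probability one. A sum of pure expressions with a common pattern is pure with that pattern. We may therefore merge such components after every step of Prop. 4.3, which gives the following bounds (Appx. B).

**Theorem 5.1.** *Let $S$ be stored as a directed acyclic graph with $N$ edges, let $k:=|L|$, and let $C$ be the total number of positive-mass cells at its leaves. The expression $S'$ of Thm. 4.1 can be built with at most $2^k(N+1)+C$ edges. If $e$ is a conjunction of literals, then $N+1+C$ edges suffice.*

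The second bound is the counterpart of the linear scaling for conjunctions in [9, Thm. 4.3].

## 6 Evaluation

We compare our argument with two others. The first is the proof in [9, Appx. D], the only published proof of the full theorem that we know of. The second is a shortening of it by standard tools. One splits the event into disjoint boxes using a grid or a truth table, restricts the expression to each box as in circuit multiplication [10], and mixes the results.

| Step | Original proof | Disjoint boxes | This paper |
|---|---|---|---|
| Rewriting the event | Solved disjunctive normal form, negation, recursive disjoining | Partition into boxes | None |
| Separate termination argument | Yes | No | No |
| Inductive claim | Output is the posterior | Output is the restriction to a box | Output is the same distribution, in pure components |
| Sum case | Bayes' rule, pruning children that exclude the event | The same, or a later normalization pass | Substitution |
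| Product case | Split into clauses, route literals, recurse | Route the sides of each box | Distributive law |

All three arguments need the preimages in Eq. (1) and the truncation of primitive distributions. Beyond these, the original proof develops three definitions, two propositions, and five procedures for manipulating events [9, Appx. D.1]. Sec. 4 needs none of them.

The box argument removes the termination proof. It still needs one decomposition for events and one induction for expressions, with null restrictions and renormalization handled at internal nodes. Our proof needs only the induction, and it computes no event probability at an internal node. Hypothesis $\mu_S(e)>0$ is used once, when forming the output.

## 7 Related Work

The theorem and the calculus are due to Saad et al. [9]. Cutting and expanding both have precedents, described below. Our contribution is to combine them into a proof of closure in which conditioning is the deletion of components.

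**Sum-Product Networks as Mixtures.** Zhao, Poupart, and Gordon [12] express a complete and decomposable network as a mixture of *induced trees*, each a product of univariate distributions. Chan and Darwiche [1] use the related notion of complete subcircuits, and Peharz et al. [6] study sum nodes as latent variables. The Sum and Product cases of Prop. 4.3 are this familiar expansion. Cutting the leaves first makes the event a function of the latent choices.

**Exact Discretization.** Wu, Jacobs, Batz, and Silva [11] cut continuous distributions at the constants with which a program compares them and replace each sample by the index of its interval. This is the closest precedent for our Leaf case. They preserve Boolean queries for a higher-order language without arithmetic. We keep the conditional distribution inside each cell, because Eq. (2) must hold for events $e'$ that are unknown when the cuts are made. In [9], leaves are also split into truncated pieces during conditioning, and a grid is used to bound the number of disjoint clauses.

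**Operations on Circuits.** Knowledge compilation [3] and the theory of probabilistic circuits [2, 5] study which operations preserve tractable representations. Vergari et al. [10] show that compatible circuits can be multiplied efficiently and that mixtures of fully factorized circuits are compatible with every smooth and decomposable circuit. These results underlie the box argument of Sec. 6, which also yields bounds like those of Thm. 5.1.

**Measure-Zero Observations.** Conditioning on null events requires densities or disintegration [4, 8]. It is treated separately in [9, Appx. D.3] and is not part of Thm. 4.1.

## 8 Conclusion

We have proved that sum-product expressions are closed under conditioning by refining the prior until each component determines the event. The argument rests on three facts: literals mention one variable, primitive distributions can be cut, and products distribute over sums. It applies unchanged to any further kind of leaf that can be effectively split into finitely many pure pieces.

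## A Semantics of the Core Calculus

This appendix verifies two facts about the definitions in Sec. 3. The original proof relies on both as well.

### A.1 Preimages of Transforms

**Proposition A.1.** *For every transform $t$ and outcome set $v$, the set $t^{-1}(v)$ of outcomes at which $t$ is defined and takes a value in $v$ is a computable outcome set.*

*Proof.* First let $g$ be a reciprocal, absolute value, root, exponential, logarithm, or polynomial. Its domain is a finite union of real intervals, on which it is continuous. If $g$ is constant, then $g^{-1}(v)$ is its domain or is empty.

Otherwise, for each endpoint $a$ of $v$, the equation $g(r)=a$ has finitely many solutions, given by a closed form or by polynomial root finding. Removing all these solutions from the domain leaves finitely many intervals on which $g$ avoids the endpoints of $v$. By the intermediate value theorem, the image of each such interval is contained in or disjoint from $v$. Testing one point of each interval, and each removed point, computes $g^{-1}(v)$ as an outcome set.

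Now use induction on $t$. If $t$ is the identity, the preimage is $v$. If $t=g(t')$, it is $t'^{-1}(g^{-1}(v))$. If $t$ is piecewise, its guards contain only smaller transforms, so the set $G_i$ of reals satisfying $e_i$ is a computable outcome set. Then so is

$$t^{-1}(v)=\bigcup_i\Big(t_i^{-1}(v)\cap\big(G_i\setminus\textstyle\bigcup_{j<i}G_j\big)\Big).\qquad ∎$$

To obtain Eq. (1), substitute the definitions in $\sigma$ into $\ell$, from the last variable to the first. The result is an equivalent literal $(t\ \mathtt{in}\ v)$ on $x$, and we set $v_\ell:=t^{-1}(v)$. Prop. A.1 also shows that transforms and events are measurable.

### A.2 Agreement with the Distribution Semantics

In [9, Sec. 3], $\mathbb P[\![S]\!]\,e$ is the probability of $e$ under the distribution that $S$ defines, and [9, Lst. 1f] evaluates it recursively. Each rule there is an identity satisfied by $\mu_S$:

- At a leaf, the rule takes the $d$-probability of the values of $x$ that satisfy $e$ after substitution of $\sigma$.
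- At a sum, it takes the normalized weighted average over the children.
- At a product, it uses a marginal for a literal, independence for a conjunction, and inclusion–exclusion for a disjunction of conjunctions.

Hence $\mathbb P[\![S]\!]\,e=\mu_S(e)$ by induction on $S$. Where an endpoint or complement flag in [9, Lst. 1] conflicts with the accompanying text or the stated point masses, we follow the text and the point masses.

## B Size of the Posterior Expression

*Proof of Theorem 5.1.* Apply the steps of Prop. 4.3 once to each node, children first, sharing the results among parents. After each step, replace every group of components $(T_j,p_j)$ with a common pattern by the single component

$$\Big(\bigoplus_j\,(T_j\ p_j),\ \sum_j p_j\Big).$$

This preserves Eq. (3), scope, and purity, so the proof of Thm. 4.1 still applies. A node $R$ now has at most $2^{k_R}$ components, where $k_R\le k$ counts the literals of $L$ whose variable is in the scope of $R$. We count the edges created.

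- A leaf creates at most one edge per positive-mass cell.
- A sum with $m$ children has at most $m2^k$ components before merging, and creates at most one edge for each.
- A product $R$ with children $R_1,\dots,R_m$ has $k_R=\sum_i k_{R_i}$, since their scopes are disjoint. It forms at most $2^{k_R}$ products with $m$ edges each. Their patterns are distinct, so nothing is merged.
- The final sum over $J$ has at most $2^k$ edges.

The total is at most $C+2^kN+2^k$.

Now let $e$ be a conjunction of literals. Call a component *full* if its pattern contains every literal of $L$ whose variable is in its scope. The final step keeps only the full component of the root, and full components are built solely from full components. All other components can therefore be dropped at the leaves without changing the output. Each node then retains at most one component, and the same count holds with $1$ in place of $2^k$. ∎
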